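# Search or Solve: A Short Proof of Optimal Two-Size Bucketization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Fu and Wong studied how to group records into buckets of two sizes when each sensitive value has its own privacy threshold. Their main theorem finds all valid bucket settings for two given sizes, and the optimal one, in $O(m\log|T|)$ time, where $T$ is the table and $m$ is the number of sensitive values. We give a short, self-contained proof in two steps. First, a valid record assignment comes from choosing any set of the right size between two nested sets. Second, validity is equivalent to $3m+2$ linear inequalities in one integer variable. No record is moved and no binary search is needed. The time bound improves to $O(m\log m+\log S_1)$, where $S_1$ is the smaller bucket size. Their separate differential inference theorem is false as an exact statement, and we prove a corrected form.

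## 1. Introduction

Bucketization protects a table by revealing only which sensitive values occur in each group of records. Small groups keep more information, but a highly sensitive value needs a large group. Wang, Wang, Fu and Wong [1] proposed using two group sizes at once.

**Example 1.** A table has 4 HIV records, 22 Cancer records and 24 Flu records. These values may make up at most $1/5$, $1/2$ and $3/5$ of a bucket, respectively. The publisher uses buckets of sizes 2 and 5. With too few large buckets, the HIV records do not fit. With too many, the Cancer records do not fit, because they can fill half of a small bucket but only $2/5$ of a large one. Which numbers of buckets work?

### 1.1 Searching vs Solving

Theorem 4 of [1] answers this question. It is the guarantee behind the optimal algorithm of that paper, and we take it as the main theorem, together with the validity criterion on which it rests (Theorem 3 of [1]).

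The proof in [1] first treats one bucket size. It extends this to two sizes by moving records while maintaining invariants. It then lists the candidate settings and studies where each constraint is monotone or anti-monotone along the list. For each sensitive value, the list is cut into three parts, with two cases for the middle part. The boundaries are found by binary searches, and the resulting sublists are intersected.

We write the constraints as linear inequalities in the list position. Each inequality is then solved by one division.

### 1.2 Contributions

- (Section 2) We prove the formulas of the differential inference theorem (Theorem 2 of [1]) with error terms, conditioned on an event of high probability. The later sections do not use this result.

- (Section 4) We prove the validity criterion by one direct construction. This replaces Lemmas 2 and 3 and Section 4.3 of [1].

- (Section 5) We prove the main theorem in full, with a better time bound. One short lemma replaces all of Section 5.1.3 of [1], including Lemmas 7 and 8, Corollary 3 and the binary searches.

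### 1.3 Related Work

The closest work is [1], whose authors also published the bucketization scheme in [2]. Our comparisons and numbering refer to [1]. We have not checked the proofs in [2], and we know of no later simplification.

The validity criterion, the round-robin assignment and the indexing of candidates are taken from [1]. Round-robin assignment is a relative of McNaughton's wrap-around rule [3]. Our nested sets describe in one step what the record-moving procedure of [1] reaches iteratively.

Validity can also be viewed as a transportation problem and treated by Gale's feasibility theorem [4]. That route relies on network flow theory, and its exponentially many cut conditions must still be reduced. We use no flow theory. We do use a standard device, sorting breakpoints to write a sum of minima as a minimum of linear functions. Our contribution is to see that this device removes the monotonicity analysis and the search.

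It is known that a ratio of Laplace variables has no mean. Shoham and Ligett [5] discuss this and compute the bias when the denominator is clipped. Section 2 uses the Taylor expansion of [1], on an event where its remainder is controlled.

## 2. Analyzing Differential Inference

Let $0<y\le x$ be two counts. Their noisy versions are $X=x+\xi_1$ and $Y=y+\xi_2$, where $\xi_1,\xi_2$ are independent with density $e^{-|\xi|/b}/(2b)$. Put $r=y/x$ and $\delta=b/x$.

Theorem 2 of [1] asserts that $Y/X$ has mean $r(1+2\delta^2)$ and variance $2\delta^2(1+r^2)$. These equalities cannot hold. The density of $X$ is continuous and positive at $0$, so $E|Y/X|=E|Y|\cdot E|1/X|=\infty$. They do hold in the following sense.

**Theorem 1 (Differential inference, corrected).** *Let $\delta\le1$. The event $G=\{|X-x|\le x/2\}$ has probability $1-e^{-1/(2\delta)}$, and, with absolute implied constants,*
$$E[Y/X\mid G]=r(1+2\delta^2)+O(\delta^4),$$
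$$\operatorname{var}[Y/X\mid G]=2\delta^2(1+r^2)+O(\delta^4).$$

*Proof.* The variable $u=\xi_1/x$ is Laplace with scale $\delta$. This gives the value of $\Pr[G]$, as well as $E[u^2]=2\delta^2$ and $E[u^4]=24\delta^4$. Conditioning on $G$ discards the largest values of $|u|$, so it increases neither moment. Outside $G$ we have $u^2\le4u^4$, so
$$E[u^2\mid G]\ge E[u^2\mathbf 1_G]\ge2\delta^2-96\delta^4.$$
Given $G$, the variable $u$ is symmetric and $|u|\le1/2$. Hence
$$(1+u)^{-1}=1-u+u^2-u^3+O(u^4),$$
$$(1+u)^{-2}=1-2u+3u^2-4u^3+O(u^4)$$
have conditional means $1+2\delta^2+O(\delta^4)$ and $1+6\delta^2+O(\delta^4)$.

Now $Y/X=(Y/x)(1+u)^{-1}$, where $Y/x$ is independent of $u$ and has mean $r$ and second moment $r^2+2\delta^2$. The formula for the mean follows. The variance is
$$(r^2+2\delta^2)(1+6\delta^2)-r^2(1+2\delta^2)^2+O(\delta^4)=2\delta^2(1+r^2)+O(\delta^4).\qquad\square$$

## 3. Problem Statement

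### 3.1 Preliminaries

A nonempty table $T$ has $o_i$ records with the sensitive value $x_i$, for $1\le i\le m$. Values that do not occur affect nothing below and can be dropped in $O(m)$ time. So we assume $o_i\ge1$, which gives $m\le|T|$.

Each $x_i$ has a threshold $f'_i\in(0,1]$ on its frequency within a bucket. Fix integer sizes $1\le S_1<S_2$. A bucket of size $S_j$ may then hold at most
$$c_{ij}=\lfloor f'_iS_j\rfloor$$
records of $x_i$.

A pair $(b_1,b_2)$ of non-negative integers is *valid* if $T$ can be partitioned into $b_1$ buckets of size $S_1$ and $b_2$ buckets of size $S_2$ within these limits. Its *loss* is $b_1(S_1-1)^2+b_2(S_2-1)^2$. A valid pair of least loss is *optimal*.

Following [1], put $a_{ij}=\min\{c_{ij}b_j,\,o_i\}$ and define the privacy, fill and capacity constraints:
$$a_{i1}+a_{i2}\ge o_i\quad(1\le i\le m),\tag{PC}$$
$$\sum_i a_{ij}\ge S_jb_j\quad(j=1,2),\tag{FC}$$
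$$S_1b_1+S_2b_2=|T|.\tag{CC}$$

### 3.2 Problem Description

Let $\Gamma$ list the pairs satisfying CC by decreasing $b_1$, with positions numbered from $0$. Let $\Gamma'$ be the prefix ending at a given position $k'$. In [1], $k'$ is derived from the best loss found for other sizes. We allow any prefix, including all of $\Gamma$.

Let $\Gamma^*$ consist of the pairs in $\Gamma'$ that satisfy PC and FC. The task is to show that these are the valid pairs of $\Gamma'$, to identify the optimal pair, and to compute $\Gamma^*$.

As in [1], the counts $o_i$ are given, arithmetic and rounding have unit cost, and a block of consecutive pairs is reported by its end positions. In time bounds, $\log z$ means $\max\{1,\log_2z\}$.

## 4. Validating Two-Size Bucket Settings

**Theorem 2 (Validity criterion; Theorem 3 of [1]).** *A pair is valid if and only if it satisfies PC, FC and CC.*

*Proof.* In a valid partition, the buckets of size $S_j$ together hold at most $a_{ij}$ records of $x_i$. Summing over $j$ gives PC, summing over $i$ gives FC, and counting all records gives CC.

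Conversely, line up the records of each value. Let $A_1$ contain the *first* $a_{i1}$ records of every $x_i$, and let $A_2$ contain the *last* $a_{i2}$. PC says that $T\setminus A_2\subseteq A_1$. FC and CC give
$$|T\setminus A_2|\le|T|-S_2b_2=S_1b_1\le|A_1|.$$
So we can choose a set $T_1$ of $S_1b_1$ records with
$$T\setminus A_2\subseteq T_1\subseteq A_1.$$
Its complement $T_2$ has $S_2b_2$ records and lies in $A_2$.

Deal the records of $T_j$, one value after another, cyclically into $b_j$ buckets. (If $b_j=0$, there is nothing to deal.) Every bucket receives $S_j$ records. Since $T_j\subseteq A_j$, the records of $x_i$ take at most $c_{ij}b_j$ consecutive turns, so every bucket receives at most $c_{ij}$ of them. $\square$

## 5. Finding Optimal Bucket Settings

Section 5.1 writes $b_1$ and $b_2$ as linear functions of the list position. Section 5.2 makes PC and FC linear in $b_1$ and $b_2$. Section 5.3 combines the two.

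### 5.1 Indexing the Pairs

Let $d=\gcd(S_1,S_2)$, $\Delta_1=S_2/d$ and $\Delta_2=S_1/d$. The list $\Gamma$ is empty if $S_1>|T|$ or $d\nmid|T|$. Otherwise CC reads $\Delta_2b_1+\Delta_1b_2=|T|/d$, with coprime coefficients.

Let $b_2^0$ be the least non-negative solution of $\Delta_1b_2\equiv|T|/d\pmod{\Delta_2}$, and put $b_1^0=(|T|-S_2b_2^0)/S_1$. The extended Euclidean algorithm finds these numbers in $O(\log S_1)$ time and constant space. The solution of the congruence is unique modulo $\Delta_2$, so $\Gamma$ consists of
$$(b_1,b_2)=(b_1^0-t\Delta_1,\ b_2^0+t\Delta_2),\qquad 0\le t\le\lfloor b_1^0/\Delta_1\rfloor.\tag{1}$$
Each step along the list increases the loss by
$$\Delta_2(S_2-1)^2-\Delta_1(S_1-1)^2=\frac{(S_2-S_1)(S_1S_2-1)}{d}>0.\tag{2}$$

### 5.2 Linearizing the Constraints

For each $j$ separately, sort the values by increasing $c_{ij}/o_i$. For $0\le h\le m$, let $C_{hj}$ be the sum of $c_{ij}$ over the first $h$ values, and let $R_{hj}$ be the sum of $o_i$ over the remaining values. These numbers do not depend on $(b_1,b_2)$.

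**Lemma 1 (Linear form of PC and FC).** *For $b_1,b_2\ge0$, PC is equivalent to (3) and FC is equivalent to (4):*
$$c_{i1}b_1+c_{i2}b_2\ge o_i\qquad(1\le i\le m),\tag{3}$$
$$C_{hj}b_j+R_{hj}\ge S_jb_j\qquad(0\le h\le m,\ j=1,2).\tag{4}$$

*Proof.* If $c_{ij}b_j\ge o_i$ for some $j$, then PC and (3) both hold for $x_i$. Otherwise they are the same inequality.

For FC, it suffices to show that
$$\sum_i a_{ij}=\min_{0\le h\le m}\,(C_{hj}b_j+R_{hj}).$$
Every expression on the right is at least the left side, because $a_{ij}\le c_{ij}b_j$ and $a_{ij}\le o_i$. The values with $c_{ij}b_j\le o_i$ come first in the sorted order, so equality holds when $h$ is their number. $\square$

### 5.3 The Algorithm

**Theorem 3 (Main theorem; Theorem 4 of [1], strengthened).**

1. *A pair of $\Gamma'$ is valid if and only if it belongs to $\Gamma^*$.*
2. *If $\Gamma^*$ is nonempty, its first pair is the unique optimal pair for $(S_1,S_2)$.*
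3. *$\Gamma^*$ is a block of consecutive pairs. It can be computed in $O(m)$ space and $O(m\log m+\log S_1)$ time. The time is also $O(m\log|T|)$.*

*Proof.* Every pair in $\Gamma'$ satisfies CC, so part 1 follows from Theorem 2. Since $\Gamma'$ is a prefix, its first valid pair is also the first valid pair of $\Gamma$. Part 2 then follows from (2).

For part 3, substitute (1) into (3) and (4). This gives $3m+2$ inequalities of the form $\alpha t\ge\gamma$. By Lemma 1, their common integer solutions in $[0,k']$ are the positions of $\Gamma^*$. Each inequality has one of three effects:

- If $\alpha>0$, it gives the lower bound $t\ge\lceil\gamma/\alpha\rceil$.
- If $\alpha<0$, it gives the upper bound $t\le\lfloor\gamma/\alpha\rfloor$.
- If $\alpha=0$, it holds for every $t$ or for none.

So the solutions form an interval, possibly empty, and one pass finds its ends. The two sorts take $O(m\log m)$ time, the running sums and the pass take $O(m)$, and (1) takes $O(\log S_1)$. We store $O(m)$ numbers. Finally, $m\le|T|$, and we return the empty list at once if $S_1>|T|$. So the time is $O(m\log|T|)$. $\square$

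**Example 2.** In Example 1, the limits for HIV, Cancer and Flu are $(0,1,1)$ in a small bucket and $(1,2,3)$ in a large one. The pairs of $\Gamma$ are $(25-5t,\,2t)$ for $0\le t\le5$. Take $\Gamma'=\Gamma$. The inequalities (3) become
$$2t\ge4,\qquad 25-t\ge22,\qquad 25+t\ge24.$$
The strongest inequalities in (4) are $b_1\le22$ and $3b_2\le28$, which give $1\le t\le4$. Hence $t\in\{2,3\}$, and the valid pairs are $(15,4)$ and $(10,6)$. The first is optimal, with loss 79.

**Remark 1.** Corollary 3 of [1] describes the pairs satisfying PC for one value as a union of three sublists. Inequality (3) shows that this union is always a single prefix or suffix of $\Gamma'$. This is why no case analysis along the list is needed.

## 6. Conclusion

The optimal two-size bucketization theorem follows from two elementary facts. Between two nested sets there is a set of every intermediate size, and a sum of capped linear functions is the minimum of a short list of linear functions. The first fact constructs the buckets. The second gives all valid settings, and the optimal one, in a number of arithmetic operations bounded independently of the table size.
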